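# The Order-1/n Term of the Quantization Distortion for a Class of Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least expected distortion $D_n$ of a fixed-rate quantizer of block length $n$. The source is memoryless, both alphabets are finite, the rate is interior, and the optimal reconstruction distribution for the corresponding slope is unique. We first show that the sphere-covering lower bound misses $D_n$ by at least a constant times $1/n$. We then assume, in addition, that four source letters differ only in how strongly they favor one part of the optimal reconstruction support over the rest. Under this four-letter condition, the best random codebook attains $D_n$ to within $o(1/n)$, for lattice and nonlattice distortions alike. For equiprobable symbols under a weighted Hamming distortion that meets the condition, we obtain the $1/n$ term in closed form, apart from countably many rates. The unweighted Hamming distortion does not meet the condition, and its $1/n$ term is not determined here.

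## I. Introduction

Rate-distortion theory gives the limit $D(R)$ of the least expected distortion $D_n$ attainable with $e^{nR}$ codewords of length $n$. It does not give the loss at a finite length. Gong and Wang [1, Corollary 3] expressed this loss through the optimality conditions of the rate-distortion problem. They deduced a sphere-covering lower bound for symmetric sources and derived upper bounds from the order statistics of random codebooks. Elkayam and Feder [2] gave bounds of both kinds for arbitrary finite sources and codeword distributions.

On the asymptotic side, Pilc [3] and Zhang, Yang and Wei [4] showed for regular finite sources that
$$D_n=D(R)+|D'(R)|\frac{\ln n}{2n}+o\Big(\frac{\ln n}{n}\Big).$$
Yang and Zhang [5] extended the upper bound to abstract alphabets. Refined expansions are also known for the excess-distortion criterion [6], [7] and for variable-length codes [8].

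These results do not decide between sphere covering and random coding at order $1/n$. Related Euclidean questions have been answered for subexponentially many antipodal caps [9] and for Gaussian maxima [10]. Those proofs rely on Gaussian correlation inequalities, which do not apply to a finite alphabet.

In this paper we treat finite sources at interior rates with a unique optimal reconstruction distribution. For all of them, including the binary symmetric source, we show that sphere covering is not tight at order $1/n$. Under the four-letter condition, we show that random coding is tight to $o(1/n)$. The main step is a rigidity theorem: under that condition, two codewords that compete for the same source block are either almost identical or almost independent given the block.

Two ideas come from statistical physics. Invariance under a small resampling is used as in stochastic stability and competing particle systems [11], [12]. Removing one position at a time is the cavity method [13].

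Section II states the problem and the results. Section III proves the lower bounds, and Section IV matches them with random codebooks. Section V treats specific sources, and Section VI concludes. Standard estimates and two routine proofs are in the appendices.

## II. Background and Problem Statement

Let $\mathcal X,\mathcal Y$ be finite alphabets, $P$ a positive distribution on $\mathcal X$, and $d:\mathcal X\times\mathcal Y\to[0,\infty)$. Write $d(\mathbf x,\mathbf y)=\frac1n\sum_k d(x_k,y_k)$, $\mathbf X\sim P^n$ and $M=\lfloor e^{nR}\rfloor$. A codebook $\mathcal C=(\mathbf y_1,\dots,\mathbf y_M)$ has distortion $D(\mathcal C)=\mathbb E\min_j d(\mathbf X,\mathbf y_j)$, and $D_n=\min_{\mathcal C}D(\mathcal C)$.

For a distribution $\Pi$ on $\mathcal Y^n$, let $F_\Pi(s)=\Pi\{\mathbf y:d(\mathbf X,\mathbf y)\le s\}$. The sphere-covering and random-coding bounds [1], [2] are $\underline D_n\le D_n\le\overline D_n$, where
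$$\underline D_n=\min_\Pi\mathbb E\int_0^\infty\big(1-MF_\Pi(s)\big)^+ds,\qquad \overline D_n=\min_\Pi\mathbb E\int_0^\infty\big(1-F_\Pi(s)\big)^Mds .$$
By convexity, $\Pi$ may be taken permutation invariant. Each bound is then a convex program in polynomially many variables.

We fix an *interior* rate, meaning $R>0$ and $D(R)>\mathbb E\min_y d(X,y)$. By [14, Sec. 9.4], there are $\lambda>0$ and a distribution $Q$, with support $\mathcal A$, such that
$$L(x,y)=\frac{e^{-\lambda d(x,y)}}{\sum_{y'}Q(y')e^{-\lambda d(x,y')}}\quad\text{satisfies}\quad c(y):=\sum_xP(x)L(x,y)\le1,$$
with equality on $\mathcal A$. Put $\imath=\ln L$, $\pi_x(y)=Q(y)L(x,y)$ and $P_{XY}(x,y)=P(x)\pi_x(y)$. Under $P_{XY}$, the means of $\imath$ and $d$ are $R$ and $D(R)$. For a distribution $\nu$ on $\mathcal Y$, write $\nu L(x)=\sum_y\nu(y)L(x,y)$.

We use two conditions.

**(U)** *Uniqueness.* The only distribution $\nu$ with $\nu L\equiv1$ is $Q$.

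This says that the optimal reconstruction distribution for the slope $\lambda$ is unique. It holds if the matrix $e^{-\lambda d}$ has linearly independent columns.

**(F)** *Four letters.* There are a nonempty proper subset $B\subset\mathcal A$ and letters $x_1,\dots,x_4$ such that, for $r\ne s$, the function $d(x_r,\cdot)-d(x_s,\cdot)$ takes one value on $B$ and a different single value on $\mathcal A\setminus B$.

**Theorem 1.** At an interior rate satisfying (U),
$$\liminf_{n\to\infty}\,n(D_n-\underline D_n)>0 .$$

**Theorem 2.** At an interior rate satisfying (U) and (F),
$$D_n=\overline D_n-o(1/n).$$

We assume (U) from now on. Define the *score* $\xi(\mathbf x,\mathbf y)=\sum_k\imath(x_k,y_k)-nR+\frac12\ln n$, and put $\xi_j=\xi(\mathbf X,\mathbf y_j)$. Since $\lambda d+\imath$ depends only on $x$,
$$n\lambda\big(D(\mathcal C)-D(R)\big)=\tfrac12\ln n-\mathbb E\max_j\xi_j. \tag{1}$$
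This is the identity in [1, Corollary 3].

Let $\hat P$ be the type of $\mathbf X$, let $J_t=\#\{j:\xi_j>t\}$, and let $\mu(t)=\mathbb E[J_t\mid\hat P]$. If $\Pi_{\mathcal C}$ is the law of a random word of $\mathcal C$ after a random permutation of its positions, then
$$\mu(t)=M\,\Pi_{\mathcal C}\{\xi(\mathbf X,\cdot)>t\}. \tag{2}$$

Finally, put $\Delta_{xx'}(y)=\imath(x',y)-\imath(x,y)$. Then
$$\sum_y\pi_x(y)e^{\Delta_{xx'}(y)}=1. \tag{3}$$
Since $R>0$, some $\Delta_{xx'}$ is nonconstant on $\mathcal A$. Hence $\rho:=-\sum_{x,x',y}P(x)P(x')\pi_x(y)\Delta_{xx'}(y)$ is positive.

Distances between distributions are in $\ell^1$. The positive constants $c,C$ do not depend on $n$, and $n$ is always large.

## III. Lower Bounds on Quantization Distortion

### A. Preliminary Estimates

The next two theorems are proved in Section VIII.

**Theorem 3.** There is a sequence $\epsilon_n\to0$ with the following properties. Call a word *admissible* if its type is within $\epsilon_n$ of $Q$. Call it *typical* if its joint type with $\mathbf X$ is within $2\epsilon_n$ of $P_{XY}$.

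(a) An inadmissible word satisfies $\mathbb E[e^{\xi};\|\hat P-P\|\le n^{-1/3}]\le e^{-nR-\sqrt n}$.

(b) Any $M$ or fewer admissible words satisfy, for all $s$ and $t$,
$$\mathbb E\sum_je^{\xi_j}\le\sqrt n,\qquad \mathbb E\sum_je^{\xi_j}1\{s\le\xi_j\le s+1\}\le C,\qquad \mathbb EJ_t\le Ce^{-t}.$$

(c) For fixed $t$, the expected number of these words that have $\xi_j\ge t$ and are not typical is $o(1)$.

**Theorem 4.** If $\Pi\ge\eta Q^n$, then $M$ independent words drawn from $\Pi$ satisfy $\mathbb P(\max_j\xi_j\le-t)\le C\eta^{-1}e^{-ct}$ for all $t\ge0$.

Let $\xi^*$ be the largest score of an admissible word of $\mathcal C$. We have $|\xi_j|\le Cn$, and $\mathbb P(\|\hat P-P\|>n^{-1/3})=o(1/n)$. Theorem 3(a) therefore gives, for fixed $T$,
$$\mathbb E\max_j\xi_j\le\mathbb E\max\{-T,\xi^*\}+o(1). \tag{4}$$

We repeatedly *redraw $N$ positions*. That is, we choose $N$ distinct positions uniformly and replace their letters by fresh samples from $P$. The result $\mathbf X'$ is exchangeable with $\mathbf X$, and its scores satisfy $|\xi_j'-\xi_j|\le C_0N$. For a typical word and fixed $N$, Chebyshev's inequality gives
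$$\mathbb P\big(|\xi_j'-\xi_j+N\rho|>s\mid\mathbf X\big)\le CN/s^2+o(1). \tag{5}$$

### B. Sphere Covering Is Not Tight

*Proof of Theorem 1.* Let $\mathcal C$ be optimal. Theorem 4 gives $\mathbb E\max_j\xi_j\ge-C$. By (4) and Theorem 3(b), we can fix $T$ with $\mathbb P(|\xi^*|\ge T)\le1/10$. Choose $x,x'$ and $y\in\mathcal A$ with $\Delta_{xx'}(y)>0$, and an integer $m>2/P_{XY}(x,y)$.

Suppose that $\xi^*<T$ and fewer than $m$ admissible words score at least $-T-C_0N$. After $N$ positions are redrawn, only these admissible words can exceed $-T$. By (5), each typical one does so with probability $O(1/N)+o(1)$. Since $\mathbf X'$ has the law of $\mathbf X$, the supposed event has probability at most $1/5$ when $N$ is large.

Thus there are constants $b,A$ such that, with probability at least $1/2$, we have $\|\hat P-P\|\le A/\sqrt n$ and $m$ typical words score at least $-b$. By inclusion–exclusion, two of these words share at least $n/m^2$ positions where the source letter is $x$ and both words show $y$.

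Now redraw $r$ positions. With probability at least $(P(x')/2m^2)^r$, both scores rise by $r\Delta_{xx'}(y)$. So for each $t$ there is $\epsilon(t)>0$ with
$$\mathbb P\big(J_t\ge2,\ \|\hat P-P\|\le2A/\sqrt n\big)\ge\epsilon(t). \tag{6}$$

Next we bound $\mu$ on these types, using a joint concentration estimate of the kind used in [7]. Each such type has probability at least $c\,n^{-(|\mathcal X|-1)/2}$. For an admissible word, tilt $P^n$ by $e^\xi$. The vector formed by $\xi$ and $|\mathcal X|-1$ letter counts then has covariance at least $cnI$, because $\imath$ is not of the form $f(x)+g(y)$ on $\mathcal X\times\mathcal A$. Fact 1 and Theorem 3(a) give $\mu(t)\le Ce^{-t}$. Fix $t_0$ so that $\mu(t_0)\le1$ on these types.

Using $\Pi_{\mathcal C}$ in the definition of $\underline D_n$, together with (2),
$$n\lambda(D_n-\underline D_n)\ge\int_{\mathbb R}\mathbb E\big[\min\{1,\mu(t)\}-\mathbb P(J_t\ge1\mid\hat P)\big]dt .$$
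The bracket is nonnegative. Where $\mu(t)\le1$, it is at least $\mathbb P(J_t\ge2\mid\hat P)$. By (6), the integral over $[t_0,t_0+1]$ is at least $\epsilon(t_0+1)$. ∎

### C. Joint Types of Competing Codewords

For the rest of Section III, fix any sequence of codebooks with at most $M$ words, all admissible.

Let $\tau_{ij}$ be the joint type of $(\mathbf X,\mathbf y_i,\mathbf y_j)$. Let $\mathcal T$ be the set of distributions on $\mathcal X\times\mathcal Y^2$ whose two source–reconstruction marginals equal $P_{XY}$. For any $\tau$ and $y\in\mathcal A$, write $\tau(y'|x,y)=\tau(x,y,y')/P_{XY}(x,y)$. Two members of $\mathcal T$ are
$$\tau^{\rm ind}(y'|x,y)=\pi_x(y'),\qquad \tau^{\rm id}(y'|x,y)=1\{y'=y\}.$$

A compact set $\mathcal S\subset\mathcal T$ *occurs* if there are $t$ and $\delta_n\to0$ such that, along a subsequence,
$$\mathbb P\big(\exists\, i,j:\ \xi_i,\xi_j\ge t,\ \operatorname{dist}(\tau_{ij},\mathcal S)\le\delta_n\big)\ge p>0 .$$

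Suppose that $\mathcal S$ occurs. We let $n\to\infty$ along this subsequence, and afterwards let a parameter $K\to\infty$. Constants do not depend on $K$. Put $\beta=1+1/K$ and
$$w_{ij}=e^{-\sqrt n(\operatorname{dist}(\tau_{ij},\mathcal S)-\delta_n)^+},\qquad z_i=\ln\sum_jw_{ij}e^{\beta\xi_j},\qquad Z=\sum_je^{\xi_j}.$$
Let $\langle\cdot\rangle$ denote the average over $j$ with weights $w_{ij}e^{\beta\xi_j-z_i}$.

Define the cutoff $\chi=\chi_0(\max\{\ln Z,-z_i\}/\ln n)$. Here $\chi_0$ is a Lipschitz function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Where $\chi>0$, the words with $\operatorname{dist}(\tau_{ij},\mathcal S)>\delta_n+n^{-1/4}$ have total weight at most $n^6e^{-n^{1/4}}$. Changing one source letter changes $\chi$ and each $\ln w_{ij}$ by $o(1)$.

Define a measure on pairs $(i,\mathbf X)$ by
$$\mathbb M[G]=\sum_i\mathbb E\big[e^{\xi_i}G(i,\mathbf X)\big].$$
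It gives mass at most $C$ to each unit interval of $\xi_i$.

Choose $t'$ with $\mathbb P(\max_j\xi_j>t')\le p/4$. Theorem 3(b) gives $\mathbb E\sum_je^{\beta\xi_j}1\{\xi_j\le t'\}\le CK$. Markov's inequality then yields, for large $K$,
$$\mathbb M\big(t\le\xi_i\le t',\ |z_i|\le2\ln K,\ Z\le n^{3/4}\big)\ge e^tp/2. \tag{7}$$

We now remove one position $k$. A superscript $x$ means that a quantity is evaluated after setting $X_k=x$. Put $\ell_j=\xi_j-\imath(X_k,y_{jk})$ and $\ell=\ell_i$. Fix a reference letter $x_0$ and give word $j$ the weight $w_{ij}^{x_0}e^{\beta\ell_j}$. Let $e^z$ be the total weight, and let $\nu(y')$ be the share carried by the words with $y_{jk}=y'$. None of these quantities depends on $X_k$. If $y_{ik}=y$, then
$$\xi_i^x=\ell+\imath(x,y),\qquad z_i^x=z+\ln\nu L(x)+O(1/K). \tag{8}$$
Up to a factor $1+O(1/K)$, the weights of $\langle\cdot\rangle^x$ are the normalized weights just defined, multiplied by $L(x,y_{jk})/\nu L(x)$.

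For $y\in\mathcal A$, define
$$\mathbb M_y[H]=\frac1{nQ(y)}\sum_i\sum_{k:\,y_{ik}=y}\mathbb E[e^{\ell}H].$$
Since $X_k$ is independent of the other letters, we have the exact identity
$$\mathbb M\big[G\,\langle f\,\tau_{ij}(y'|x,y)\rangle\big]=\mathbb M_y\big[(G\,\langle f\,1\{y_{jk}=y'\}\rangle)^x\big] \tag{9}$$
for all $G=G(i,\mathbf X)$ and $f=f(i,j,\mathbf X)$. In particular, $\mathbb M_y$ gives bounded mass to unit intervals of $\ell$.

Suppose that $G$ is bounded and supported where $\chi>0$ and $|\xi_i|\le CK$. Taking $f=1$ in (9) and summing over $y'$ gives
$$\mathbb M[G]=\mathbb M_y[G^x]+o(1)\qquad\text{for every }x\in\mathcal X,\ y\in\mathcal A. \tag{10}$$

Call $\tau\in\mathcal T$ *feasible with slope $\sigma$* if, for each $y\in\mathcal A$, there is a random distribution $\nu$ on $\mathcal A$, with expectation $\mathbb E_y$, such that for all $x,x',y'$,
$$\tau(y'|x,y)=\mathbb E_y\frac{\nu(y')L(x,y')}{\nu L(x)},\qquad \mathbb E_y\ln\frac{\nu L(x')}{\nu L(x)}=\sigma\Delta_{xx'}(y). \tag{11}$$

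**Theorem 5.** Every compact convex set $\mathcal S$ that occurs contains a feasible type.

*Proof.* Choose $x,x',y$ with $\Delta=\Delta_{xx'}(y)>0$. Let $C_1$ bound the change in $z_i$ and in $\ln Z$ when one letter changes. For $0\le r\le K$, put
$$\mathcal B_r=\{t\le\xi_i-r\Delta\le t',\ \ |z_i|\le2\ln K+C_1r,\ \ Z\le n^{3/4}e^{C_1r}\}.$$
Changing $x$ to $x'$ at a position where $\mathbf y_i$ shows $y$ maps $\mathcal B_r$ into $\mathcal B_{r+1}$. So (10) gives $\mathbb M(\mathcal B_{r+1})\ge\mathbb M(\mathcal B_r)-o(1)$. These sets have bounded overlap, and (7) yields
$$\mathbb M\big(|\xi_i|\le C_2K,\ |z_i|\le C_2K,\ \chi=1\big)\ge cK .$$

Let $\phi\ge0$ be smooth, compactly supported and equal to $1$ on $[-C_2,C_2]$. Let $\psi$ be a primitive of $\phi$. Set
$$a=\mathbb M[\chi\,\phi(\xi_i/K)\phi(z_i/K)],\qquad b=\mathbb M[\chi\,\phi'(\xi_i/K)\psi(z_i/K)].$$
Then $cK\le a\le CK$ and $|b|\le CK$. By (8) and (10), each changes by $O(1)$ if $\mathbb M,\chi,\xi_i,z_i$ are replaced by $\mathbb M_y,\chi^{x_0},\ell,z$.

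For each $y\in\mathcal A$, let $\mathbb E_y$ be the normalization of $\chi^{x_0}\phi(\ell/K)\phi(z/K)\,d\mathbb M_y$. Apply (10) to $G=\chi\,\phi(\xi_i/K)\psi(z_i/K)$ at two arbitrary letters $x,x'$, and subtract. The Taylor remainder is $O(K^{-2})$ on a set of mass $O(K)$, so
$$\frac1K\Big(b\,\Delta_{xx'}(y)+a\,\mathbb E_y\ln\frac{\nu L(x')}{\nu L(x)}\Big)=O(1/K).$$
This is the second relation in (11), with $\sigma=-b/a$ and error $O(1/K)$.

Next apply (9) with $f=1$ and $G=\chi\,\phi(\xi_i/K)\phi(z_i/K)$. It gives the first relation in (11), with error $O(1/K)$, for $\bar\tau=\mathbb M[G\langle\tau_{ij}\rangle]/a$. By convexity, $\bar\tau$ is within $o(1)$ of $\mathcal S$.

Pass to subsequential limits of $\bar\tau$, $\sigma$ and the laws of $\nu$, first in $n$ and then in $K$. The limit of $\bar\tau$ lies in $\mathcal S\subset\mathcal T$, so the first relation forces $\nu$ to be supported on $\mathcal A$. ∎

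### D. Rigidity Under the Four-Letter Condition

We assume (F) for the rest of Section III. After relabeling,
$$\pi_{x_r}=p_r\alpha_1+(1-p_r)\alpha_0,\qquad 0<p_1<p_2<p_3<p_4<1,$$
where $\alpha_1$ and $\alpha_0$ are distributions on $B$ and $\mathcal A\setminus B$.

For $\nu$ on $\mathcal A$, put
$$A_b=\sum_{y'}\frac{\nu(y')\alpha_b(y')}{Q(y')},\qquad u=\frac{A_1}{A_0+A_1},\qquad T(p)=pu+(1-p)(1-u).$$
With $T_r=T(p_r)$, we have $\nu L(x_r)=(A_0+A_1)T_r$. Fix a letter $y_*\in B$.

**Theorem 6.** If $\tau$ is feasible with slope $\sigma$, then $0\le\sigma\le1$ and
$$\tau(\mathcal A\setminus B\mid x_r,y_*)=(1-\sigma)(1-p_r),\qquad r=1,\dots,4. \tag{12}$$
If $\sigma=0$, then $\tau=\tau^{\rm ind}$. If $\sigma=1$, then $\tau=\tau^{\rm id}$.

*Proof.* Let $g(p)=\mathbb E_{y_*}[(1-u)/T(p)]$. By (11), the left side of (12) equals $(1-p_r)g(p_r)$.

We have $L(x_r,y_*)\propto p_r$ and $\partial_p\ln(T/p)=-(1-u)/(pT)$. The second relation in (11) therefore gives
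$$\int_{p_r}^{p_{r+1}}\big(g(p)-(1-\sigma)\big)\frac{dp}p=0,\qquad r=1,2,3 .$$
So $g-(1-\sigma)$ has three distinct zeros, and $g''$ vanishes somewhere. But
$$g''(p)=2\,\mathbb E_{y_*}\big[(1-u)(2u-1)^2/T(p)^3\big].$$
Hence $u\in\{\frac12,1\}$ almost surely, and $g\equiv\mathbb P(u=\frac12)=1-\sigma$. This proves (12).

Let $\sigma=0$. Under $\sum_y\pi_x(y)\mathbb E_y$, the ratio $\nu L(x')/\nu L(x)$ has mean $1$, by (3) and the first relation in (11). Its logarithm has mean $0$, so the ratio equals $1$. Thus $\nu L$ is constant. Its $P$-mean is $1$, so (U) gives $\nu=Q$.

Let $\sigma=1$ and $(X,Y,Y')\sim\tau$. Jensen's inequality and (11) give
$$\Delta_{xx'}(Y)\ge\mathbb E[\Delta_{xx'}(Y')\mid X=x,Y].$$
Given $X=x$, the variables $Y$ and $Y'$ have the same law. Comparing means shows that equality holds. Comparing variances then shows that $\Delta_{xx'}(Y')=\Delta_{xx'}(Y)$ for all $x'$. Since $c=1$ on $\mathcal A$, this gives $L(\cdot,Y')=L(\cdot,Y)$, and (U) forces $Y'=Y$. ∎

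The set $\mathcal F$ of feasible types is compact, and (12) makes the slope a continuous function $\sigma(\tau)$ on it.

**Theorem 7.** For each $\epsilon>0$, the set $\mathcal S=\{\tau\in\mathcal F:\epsilon\le\sigma(\tau)\le1-\epsilon\}$ does not occur.

*Proof.* Suppose that it occurs, and use the construction of Section III-C with $y=y_*$. Let $I=[t,t']-\imath(x_1,y)$ and
$$\mathbb N=\chi^{x_0}1\{\ell\in I\}\,\mathbb M_y,\qquad m_r(\psi)=\mathbb M\big[\chi\,1\{\xi_i-\imath(x_r,y)\in I\}\,\psi(z_i)\big].$$
The measure $\mathbb N$ has bounded mass. By (9), $\mathbb N[\nu(\mathcal Y\setminus\mathcal A)]=o(1)$, so letters outside $\mathcal A$ contribute only $o(1)$ below.

Let $s_{ij}$ be $\tau_{ij}(\mathcal A\setminus B\mid x_1,y)/(1-p_1)$, clipped to $[\epsilon,1-\epsilon]$. It changes by $O(1/n)$ when one letter changes. Apply (10), and also apply (9) with $f=1/s_{ij}$, summed over $y'\in\mathcal A\setminus B$. In view of (12), every bounded $\psi$ satisfies
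$$m_r(\psi)=\mathbb N[\psi(z_i^{x_r})]+o(1), \tag{13}$$
$$m_r(\psi)=\mathbb N[\psi(z_i^{x_r})\,v/T_r]+O(\|\psi\|_\infty/K). \tag{14}$$
Here $v$ is obtained from $1-u=A_0/(A_0+A_1)$ by weighting each word in the numerator by $1/s_{ij}^{x_0}$. So $v$ does not depend on $r$, and $1-u\le v\le(1-u)/\epsilon$.

Take $\psi=1$. Then $\mathbb N[v/T_r]$ is independent of $r$ up to $O(1/K)$. Its second divided difference at $p_1,p_2,p_3$ is $\mathbb N[v(2u-1)^2/(T_1T_2T_3)]$, which is therefore $O(1/K)$. By Cauchy–Schwarz,
$$\mathbb N\big[v\,|2u-1|\big]=O(K^{-1/2}). \tag{15}$$

Now let $\psi(z)$ be $z$ clipped to $[-3\ln K,3\ln K]$. By (8),
$$z_i^{x_2}-z_i^{x_1}=\ln(T_2/T_1)+O(1/K),\qquad T_2-T_1=(p_2-p_1)(2u-1).$$
Thus (14) and (15) imply
$$m_2(\psi)-m_1(\psi)=O(K^{-1/2}\ln K). \tag{16}$$

On the other hand, let $\Gamma=\{|z_i^{x_1}|\le2\ln K\}$. By (7) and (13), $\mathbb N(\Gamma)\ge c$. Using (9) with $f=1$, together with (12),
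$$\mathbb N\big[1_\Gamma(1-u)/T_1\big]\le(1-\epsilon)\mathbb N(\Gamma)+O(1/K).$$
Since $1-(1-u)/T_1=p_1(2u-1)/T_1$, it follows that $\mathbb N[1_\Gamma(2u-1)^+]\ge c$. Also, (15) gives $\mathbb N[(2u-1)^-]=O(K^{-1/2})$. Hence, by (13),
$$m_2(\psi)-m_1(\psi)\ge c\,\mathbb N[1_\Gamma(2u-1)^+]-C\,\mathbb N[(2u-1)^-]-O(1/K)\ge c'>0 .$$
For large $K$ this contradicts (16). ∎

**Theorem 8.** For all $t$ and $\eta>0$, with probability tending to $1$, every pair with $\xi_i,\xi_j\ge t$ has $\tau_{ij}$ within $\eta$ of $\tau^{\rm ind}$ or $\tau^{\rm id}$.

*Proof.* By Theorem 3(c), these types are within $o(1)$ of $\mathcal T$ with probability tending to $1$. Each point of $\mathcal T\setminus\mathcal F$ has a compact convex neighborhood in $\mathcal T$ that misses $\mathcal F$. By Theorem 5, this neighborhood does not occur. Compactness then places all the types within $o(1)$ of $\mathcal F$.

By Theorem 6, the points of $\mathcal F$ at distance at least $\eta/2$ from both special types have slopes bounded away from $0$ and $1$. Theorem 7 excludes them. ∎

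### E. A Poisson Lower Bound

By Theorem 8, the words above any fixed score split into *classes*, with probability tending to $1$. Words in one class differ in $o(n)$ positions. Words in different classes have joint type $\tau^{\rm ind}+o(1)$.

When we redraw a fixed number $N$ of positions, only words with $\xi_j\ge t-C_0N$ can reach score $t$. Their expected number is bounded. With probability $1-o(1)$, all such words in a class receive the same increment. We represent each class by its highest-scoring word.

**Theorem 9.** For all $t,r,\eta$, with probability tending to $1$, any $r$ words from different classes with scores at least $t$ have joint type with $\mathbf X$ within $\eta$ of $P(x)\pi_x^{\otimes r}$.

*Proof.* The claim holds for $r\le2$. Assume it for some $r\ge2$ and all $t,\eta$. We bound the probability that $\mathbf X'$ has a violating $(r+1)$-tuple.

At a cost $Ce^{-t'}$, we may assume that no new score exceeds $t'$. Passing to representatives gives a tuple whose new scores lie in $[t,t']$ and whose type with $\mathbf X$ is $\eta/2$-far from the product type. Constants below may depend on $t,t',r,\eta$, but not on $N$ or $A$.

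Let $\mathcal W=\{j:|\xi_j+N\rho|\le A\sqrt N\}$. By exchangeability, (5) and Theorem 3(b), the following both hold outside an event of probability $C/A+o(1)$:

- every word with new score in $[t,t']$ belongs to $\mathcal W$;
- $\sum_{j\in\mathcal W}e^{\xi_j}\le A^2\sqrt N$.

Condition on $\mathbf X$, and fix representatives $j_1,\dots,j_r\in\mathcal W$ of different classes. Their joint type is asymptotically the product type. Suppose that a representative $j$ completes a violating tuple. Then, for some $x$ and $a$, the vector
$$\big(1\{X_k=x\}\,(1\{y_{jk}=a\}-\pi_x(a))\big)_{k\le n}$$
has normalized inner product at least $c$, in absolute value, with the indicator of one pattern of $(\mathbf y_{j_1},\dots,\mathbf y_{j_r})$. For different classes these vectors are asymptotically orthogonal. Bessel's inequality shows that there are at most $C$ such $j$.

For each such $j$, the $N$ increment vectors of the $r+1$ scores are independent up to $o(1)$ in total variation. Tilt each of them by the exponential of the sum of its first $r$ coordinates. The normalizing constant is $1+o(1)$, by (3) and the product type.

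The tilted covariance is at least $cI$. Indeed, the tilt is bounded, and the coordinates are asymptotically uncorrelated and nondegenerate given a change $x\to x'$ with $\Delta_{xx'}$ nonconstant on $\mathcal A$. By Fact 1, all $r+1$ new scores lie in $[t,t']$ with probability at most
$$Ce^{\xi_{j_1}+\dots+\xi_{j_r}}N^{-(r+1)/2}+o(1).$$

Summing over tuples gives $CA^{2r}N^{-1/2}+o(1)$. Let $n$, $N$, $A$ and $t'$ tend to infinity, in that order. ∎

**Theorem 10.** For every fixed $t$,
$$\mathbb P(J_t=0)\ge\mathbb Ee^{-\mu(t)}-o(1).$$

*Proof.* Redraw $N$ positions. Let $\mathcal G$ be generated by $\mathbf X$ and the old and new letters, but not by their positions. The type of $\mathbf X'$ is $\mathcal G$-measurable. Put $h_j=\mathbb P(\xi_j'>t\mid\mathcal G)$.

By Theorem 9, the increments of the representatives are conditionally independent given $\mathcal G$, up to a total-variation error that tends to $0$ in probability. Therefore
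$$\mathbb P(J_t=0)\ge\mathbb E\prod_j(1-h_j)-o(1)\ge\mathbb Ee^{-\sum_jh_j}-\mathbb E\sum_jh_j^2-o(1).$$
Jensen's inequality, conditional on the type of $\mathbf X'$, bounds the first term below by $\mathbb Ee^{-\mu(t)}$.

For a typical word, (3) and Markov's inequality give $h_j\le2e^{\xi_j-t}$. By exchangeability,
$$\mathbb E\sum_jh_j^2=\mathbb E\sum_j h_j1\{\xi_j'>t\}\le\mathbb E\sum_j1\{\xi_j>t\}\min\{1,2e^{\xi_j'-t}\}+o(1).$$
By (5) and Theorem 3, the right side tends to $0$ as $n\to\infty$ and then $N\to\infty$. ∎

## IV. The Matching Upper Bound

*Proof of Theorem 2.* Take an optimal codebook and replace its inadmissible words by admissible ones. Call the result $\mathcal C$, and let $\mu$ refer to $\mathcal C$. By (4), Theorem 10 and the bound $\mathbb EJ_t\le Ce^{-t}$, the expected best score of the optimal codebook is at most
$$-T+\int_{-T}^\infty\big(1-\mathbb Ee^{-\mu(t)}\big)dt+o(1).$$

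Now draw $M$ independent words from $\Pi=(1-\eta)\Pi_{\mathcal C}+\eta Q^n$, where $\eta=T^{-2}$ and $T\ge2$. By (2) and Theorem 4, their expected best score is at least
$$-T+\int_{-T}^\infty\big(1-\mathbb Ee^{-(1-\eta)\mu(t)}\big)dt-CT^2e^{-cT}.$$

The two integrands differ by at most $\eta\,\mathbb E[\mu(t)e^{-\mu(t)/2}]\le C\eta\min\{1,e^{-t}\}$. So (1) gives
$$\limsup_{n\to\infty}n\lambda(\overline D_n-D_n)\le C/T+CT^2e^{-cT}.$$
Letting $T\to\infty$ completes the proof. ∎

## V. Specific Sources

### A. Binary Reconstruction and Absolute Error

If $\mathcal Y=\{0,1\}$, then (U) holds at every interior rate. Condition (F) says that $d(x,0)-d(x,1)$ takes at least four values. No symmetry or nonlattice assumption is needed.

Let $\mathcal Y\subseteq\mathcal X\subset\mathbb R$ and $d(x,y)=|x-y|$. Then (U) holds because the kernel $e^{-\lambda|x-y|}$ is positive definite. Condition (F) holds whenever two consecutive points $a<a'$ of $\mathcal A$ have at least four source letters in $[a,a']$. One takes $B=\{y\in\mathcal A:y\le a\}$.

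### B. Symmetric Sources With Weighted Hamming Distortion

Let $X=(S,W)$. The symbol $S$ is uniform on an alphabet $\mathcal Y$ of size $q\ge2$. The weight $W\ge0$ is independent of $S$ and takes finitely many values. The distortion is $d(X,y)=W\,1\{S\ne y\}$.

Here $Q$ is uniform, and the interior rates are $0<R<\mathbb P(W>0)\ln q$. Put
$$\zeta(w)=\frac{1+(q-1)e^{-\lambda w}}q,\qquad \delta(w)=1-\frac1{q\zeta(w)},\qquad I(w)=-\ln\zeta(w)-\lambda w\delta(w).$$
Then $R=\mathbb EI(W)$ and $D(R)=\mathbb E[W\delta(W)]$. Define
$$V=\lambda^2\,\mathbb E\big[W^2\delta(W)(1-\delta(W))\big],\qquad V_1=\operatorname{Var}I(W).$$
Let $h$ be the largest number with $\lambda W\in h\mathbb Z$, and let $h=0$ if there is none.

**Theorem 11.** Suppose that $W$ takes at least four values, or that $q=2$ and $W$ takes at least two positive values. At every interior rate, the uniform i.i.d. codebook is optimal to within $o(1/n)$. Moreover,
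$$D_n=D(R)+\frac1{\lambda n}\Big[\frac12\ln(2\pi nV)+\frac{V_1}{2V}-\gamma+\ln\frac{\sinh(h/2)}{h/2}\Big]+o\Big(\frac1n\Big). \tag{17}$$
Here $\gamma$ is Euler's constant, and the last logarithm is $0$ when $h=0$. Formula (17) holds at every interior rate if $h=0$, and at all but countably many interior rates if $h>0$.

*Proof.* The $q$ rows of $e^{-\lambda d}$ with a common positive weight are linearly independent, which gives (U). For (F), let $B$ consist of one symbol. Use that symbol with four weights or, when $q=2$, both symbols with two positive weights.

Cyclically relabeling the symbols in any position preserves the problem. By convexity, the uniform $\Pi$ attains $\overline D_n$, and Theorem 2 gives the first claim.

It remains to evaluate the uniform codebook. Put
$$G_n=n^{-1/2}\sum_k\big(I(W_k)-R\big),\qquad \Lambda_n=\frac{e^{-G_n^2/2V}}{\sqrt{2\pi V}}.$$
Given $\mathbf X$, change measure from $Q^n$ to $\prod_k\pi_{X_k}$. This gives
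$$MQ^n(\xi\ge t)=(1+o(1))\sqrt n\,\mathbb E_\pi[e^{-\xi};\xi\ge t].$$

Suppose that $h=0$. By Facts 1 and 2, the right side is $\Lambda_ne^{-t}(1+o(1))$ in probability, for bounded $t$. The best score is therefore asymptotically $\ln\Lambda_n$ plus an independent standard Gumbel variable, whose mean is $\gamma$.

Suppose that $h>0$. The scores lie in a coset of $h\mathbb Z$, determined by $\sum_k\ln\zeta(W_k)$ and $n$. For $t$ in this coset, the same formula holds with $\Lambda_n$ replaced by $\Lambda_nh/(1-e^{-h})$. The best score is then the corresponding shifted Gumbel variable, rounded down to the coset.

Take distinct positive weights $w,w'$. The function $\lambda^{-1}\ln(\zeta(w)/\zeta(w'))$ is analytic and nonconstant in $\lambda$. So $h^{-1}\ln(\zeta(w)/\zeta(w'))$ is irrational for all but countably many $\lambda$.

For these $\lambda$, we have $|\mathbb Ee^{2\pi im\ln\zeta(W)/h}|<1$ for every integer $m\ne0$. Hence the coset is asymptotically uniform and independent of $G_n$. Rounding therefore lowers the mean by $h/2$.

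In both cases, the best scores are uniformly integrable by Theorems 3(b) and 4. Theorem 3(b) applies because, by symmetry, all words have the same score distribution. Finally, $\mathbb EG_n^2=V_1$, and (1) gives (17). ∎

## VI. Conclusions

For finite sources at interior rates satisfying (U), sphere covering is not tight at order $1/n$. When (F) also holds, the gap between the converse and random coding closes to $o(1/n)$.

The unweighted Hamming distortion violates (F). For it, including the binary sources of [1], we prove only Theorem 1, with a constant that we have not evaluated. Condition (F) is used in Theorems 6 and 7, and removing it remains open.

## VII. Appendix: Background Knowledge

**Fact 1** (Esseen [15]). Let $S$ be a sum of $N$ independent random vectors in $\mathbb R^m$, each bounded by $b$, with $\operatorname{Cov}S\succeq cNI$. Then every unit cube has probability at most $CN^{-m/2}$, where $C$ depends only on $b,c,m$.

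**Fact 2** (local limit theorem [16], [17]). Let $S_n$ be a sum of $n$ independent variables. Each has one of finitely many laws, every law has finite support containing $0$, and the frequencies of the laws have positive limits. Suppose that $\operatorname{Var}S_n/n\to V>0$ and $(z_n-\mathbb ES_n)/\sqrt n\to g$. Let $\varphi_V$ be the $\mathcal N(0,V)$ density.

- If the supports generate $h\mathbb Z$ and $z_n\in h\mathbb Z$, then $\sqrt n\,\mathbb P(S_n=z_n)\to h\varphi_V(g)$.
- If they lie in no lattice, then $\sqrt n\,\mathbb P(S_n-z_n\in J)\to|J|\varphi_V(g)$ for every bounded interval $J$.

The cited Fourier proofs, given for one law, apply unchanged. The characteristic function is a product of powers, and it is exponentially small on compact sets that avoid the dual lattice (the origin, in the nonlattice case).

## VIII. Appendix: Proofs of Theorems

### A. Proof of Theorem 3

By the method of types, the contribution of a joint type $\tau$ to $\mathbb Ee^{\sum_k\imath(X_k,y_k)}$ is at most $e^{-n\Phi(\tau)}$, where
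$$\Phi(\tau)=\sum_{x,y}\tau(x,y)\ln\frac{\tau(x|y)}{P(x)L(x,y)}\ge0 .$$
Equality forces $\tau(x,y)=\tau_Y(y)P(x)L(x,y)$. If also $\tau_X=P$, then (U) gives $\tau_Y=Q$.

By compactness, (a) holds for each fixed tolerance $\epsilon$ and all large $n$. Hence it holds for some $\epsilon_n\to0$, which we take to be at least $n^{-1/3}$.

Let $\mathbb P_{\mathbf y}$ be the product law with factors $P(x)L(x,y_k)/c(y_k)$. For every event $E$,
$$e^{nR}\,\mathbb E[e^\xi;E]\le\sqrt n\,\mathbb P_{\mathbf y}(E).$$
For admissible $\mathbf y$, the score has variance at least $cn$ under $\mathbb P_{\mathbf y}$, so Fact 1 gives (b). Hoeffding's inequality bounds the $\mathbb P_{\mathbf y}$-probability of being atypical by $Ce^{-cn^{1/3}}$, which gives (c). ∎

### B. Proof of Theorem 4

We use the tilting argument behind the distortion-ball estimate of [5]. Given $\mathbf X$, let $S=\sum_k\imath(X_k,Y_k)$ with independent $Y_k\sim\pi_{X_k}$. Let $\bar S$ be its conditional mean and $G=(\bar S-nR)/\sqrt n$.

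Outside an event of probability $e^{-cn}$, the variance of $S$ lies between $cn$ and $Cn$ under every tilt $e^{\theta S}$ with $|\theta|\le1$. For $|z-\bar S|\le c_1n$, choose the tilt with mean $z$. Then $|\theta|\le C|z-\bar S|/n$.

By the Berry–Esseen theorem, the tilted probability of $(z,z+b]$ is at least $n^{-1/2}$ for a large constant $b$. Undoing the tilt gives
$$\mathbb P(z<S\le z+b\mid\mathbf X)\ge c\,n^{-1/2}e^{-C(z-\bar S)^2/n}.$$

Take $z=nR-\frac12\ln n-t$ and change measure to $Q^n$. If $t\le c_2n$ and $G^2\le c_2t$, with $c_2$ small, then
$$MQ^n(\xi>-t)\ge c\,e^{t-C(G^2+t^2/n)}\ge c\,e^{t/2}.$$
Hoeffding's inequality gives $\mathbb P(G^2>c_2t)\le2e^{-ct}$. Hence, for $t\le c_2n$,
$$\mathbb P(\max_j\xi_j\le-t)\le Ce^{-ct}+\exp(-c\eta e^{t/2})\le C\eta^{-1}e^{-ct}.$$
Larger $t$ follow from monotonicity and $|\xi_j|\le Cn$, after decreasing $c$. ∎
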